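# Convex Losses for Personalized Two-sided Dose Intervals: A Sharp Trade-off between Dimension and Risk Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment is meant to keep an outcome inside a target range, the natural recommendation is a personalized interval of doses. Existing direct methods learn its two endpoints by minimizing a nonconvex loss. We ask whether convexity can be obtained by learning $k$ functions of the covariates instead of two, and at what price. For hormetic dose-probability curves, we study the smallest $K$ for which a bounded convex loss with $k$ outputs guarantees an excess risk of at most $\varepsilon^2$ plus $K$ times its own excess risk. For any fixed $\gamma>0$ and all $k\ge\varepsilon^{-\gamma}$, we prove that

$$K\asymp\prod_{j\ge2}\max\Big\{1,\frac1{\varepsilon k^{j}}\Big\}.$$

Thus convexity costs only a constant factor exactly when $k\gtrsim\varepsilon^{-1/2}$, the square root of what binning the dose requires. Below this threshold there are infinitely many phase transitions. We also show that order $\log(1/\varepsilon)$ outputs are necessary and sufficient for any guarantee at accuracy $\varepsilon$, so no convex loss with finitely many outputs is exactly consistent. The losses that attain these bounds are explicit, use no nuisance estimates, and never return crossed endpoints.

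## 1 Introduction

Many treatments fail when the dose is too low and do harm when it is too high. Warfarin, which is prescribed to hold a measure of clotting time within a narrow range, is the standard example. For such a treatment the probability of a favorable outcome rises and then falls with the dose, a pattern called hormesis. The doses at which this probability reaches a prescribed level form the probability dose interval (PDI) of a patient.

Chen, Li and Yu (2022) proposed learning the PDI by empirical risk minimization. Park, Chen and Yu (2023) gave a doubly robust loss that learns both endpoints at once over a product of two function spaces. Both papers use nonconvex truncated hinge losses and the difference of convex functions algorithm. Their guarantees concern a global minimizer, which that algorithm need not find. It is therefore natural to ask whether a product of $k$ function spaces, followed by a map from the $k$ outputs to an interval, admits a convex loss. A useful answer must also say how well the excess risk of that loss controls the excess risk of the interval.

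This paper answers both questions. We construct convex losses by writing each endpoint as a sum of increments at successively finer scales and letting distant increments share coordinates. We then prove that no convex loss has a better trade-off in the polynomial range, up to constants. A second lower bound shows that the smallest bias attainable with $k$ outputs is $e^{-\Theta(k)}$.

Failures of particular families of convex losses are known for individualized thresholds (Feng, Ning and Zhao, 2022) and dynamic treatment regimes (Laha et al., 2024). The least dimension of a consistent convex surrogate was introduced by Ramaswamy and Agarwal (2016). Their lower bound, extended by Finocchiaro, Frongillo and Waggoner (2021), uses a flat of distributions that share a minimizer. We use a quantitative form of this idea. A single flat cannot exclude even $k=4$ in our problem (Appendix A.1), so we follow the flats across many scales. Restrictions on the distribution, or a tolerated bias, are known to reduce the dimension in classification (Agarwal and Agarwal, 2015; Nueve et al., 2024; Zhang, 2026). Osokin, Bach and Lacoste-Julien (2017) stressed the size of risk transfer constants, and Frongillo and Waggoner (2021) showed that consistent polyhedral surrogates have linear transfer bounds. To our knowledge, the best transfer constant at a given dimension has not previously been determined for dose intervals or thresholds.

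## 2 Preliminary

We follow the setting of Park, Chen and Yu (2023). A unit has covariates $X\in\mathcal X$, a dose $A\in[0,1]$, and an indicator $R$ that its outcome lies in the desired range. Let $e^*(a\mid x)$ be the conditional density of the dose, and let $\mu^*(a,x)=\Pr(R=1\mid A=a,X=x)$. Under the stable unit treatment value and unconfoundedness assumptions, $\mu^*$ is the causal dose-probability curve. For fixed $\alpha\in(0,1)$, the optimal PDI is $[f_L^*(x),f_U^*(x)]=\{a:\mu^*(a,x)\ge\alpha\}$. It minimizes

$$\mathcal R(f_L,f_U)=\mathrm E\int_{f_L(X)}^{f_U(X)}\{\alpha-\mu^*(a,X)\}\,da$$

over $f_L\le f_U$. This is the risk of their doubly robust loss when either nuisance function is correct.

We assume that, for each $x$, the pair $(\mu,e)=(\mu^*(\cdot,x),e^*(\cdot\mid x))$ satisfies the following conditions, with positive constants that do not depend on $x$.

**Assumption 1 (Bounded Propensity).** $c_e\le e\le C_e$.

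**Assumption 2 (Hormesis).** $\mu(0),\mu(1)<\alpha-c_\mu$ and $\max_a\mu(a)>\alpha+c_\mu$.

**Assumption 3 (Smoothness and Connected PDI).** The curve $\mu$ is $\overline L$-Lipschitz, and $\{\mu\ge\alpha\}$ is an interval $[l_\mu,u_\mu]$.

**Assumption 4 (Transversality).** We have $u_\mu-l_\mu\ge2\mathfrak b$ and $[l_\mu-\mathfrak b,u_\mu+\mathfrak b]\subset[0,1]$. Almost everywhere, $\mu'\ge\underline L$ within distance $\mathfrak b$ of $l_\mu$, and $\mu'\le-\underline L$ within distance $\mathfrak b$ of $u_\mu$.

Apart from the upper bound on $e$, these are uniform versions of Assumptions 3–5 and Condition (RC6) of Park, Chen and Yu. Let $\mathcal P$ be the set of such pairs, and put $\sigma=\min(\alpha,1-\alpha)$. To keep $\mathcal P$ nondegenerate, we relax the constants if necessary so that

$$c_e\le1\le C_e,\quad c_\mu<\sigma/4,\quad \mathfrak b\le1/8,\quad \underline L\le\sigma/2,\quad \overline L\ge3\sigma/2 .$$

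Generic constants $c,C,\varepsilon_0>0$ depend only on these constants and $\alpha$.

Let $\mathbb T=\{(l,u):0\le l\le u\le1\}$, with the maximum norm $\|\cdot\|$, and let $s_\mu=(l_\mu,u_\mu)$. The conditional excess risk of $s=(l,u)\in\mathbb T$ is

$$\mathcal E_\mu(s)=\int_{[l,u]\triangle[l_\mu,u_\mu]}|\mu(a)-\alpha|\,da .$$

A *convex surrogate with $k$ outputs* consists of a nonempty convex set $\Theta\subset\mathbb R^k$, a loss $\phi:\Theta\times[0,1]\times\{0,1\}\to[0,\infty)$, and a link $\psi:\Theta\to\mathbb T$. We require only that $\phi(\theta,a,r)$ be convex in $\theta$ and integrable in $a$. The link is arbitrary. The conditional surrogate risk and its excess are

$$S_{\mu,e}(\theta)=\int_0^1\big[\mu(a)\phi(\theta,a,1)+\{1-\mu(a)\}\phi(\theta,a,0)\big]e(a)\,da,\qquad \mathcal D_{\mu,e}=S_{\mu,e}-\inf_\Theta S_{\mu,e}.$$

The surrogate is *$\varepsilon$-consistent* if, for every $(\mu,e)\in\mathcal P$, $\mathcal D_{\mu,e}(\theta_n)\to0$ implies $\limsup_n\mathcal E_\mu(\psi(\theta_n))\le\varepsilon^2$. A quantitative version is the transfer inequality

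$$\mathcal E_\mu(\psi(\theta))\le\varepsilon^2+K\,\mathcal D_{\mu,e}(\theta)\qquad\text{for all }\theta\in\Theta,\ (\mu,e)\in\mathcal P. \tag{1}$$

Since rescaling $\phi$ rescales $K$, a normalization is needed. Let $K_k(\varepsilon)$ be the infimum of all $K\ge0$ for which some convex surrogate with $k$ outputs and $0\le\phi\le1$ satisfies (1), with $\inf\emptyset=\infty$.

## 3 Methodology

### 3.1 Indirect Method

The simplest convex surrogate is least squares regression of $R$ on the indicators of $k$ equal dose bins. Thresholding the population bin means at $\alpha$ locates the endpoints to within $1/k$, so accuracy $\varepsilon$ takes order $1/\varepsilon$ outputs. Over all Lipschitz curves, no convex surrogate does better (Appendix A.2). Any saving must come from the shape of the curve.

### 3.2 Construction of a Multiscale Loss Function

Put $\lambda=\underline L\mathfrak b^2/2$ and $B=\lceil\{C_e\overline L/(c_e\lambda)\}^{1/2}\rceil$. Let $M$ be the least integer with $M\ge16B$ and $M^2\ge20480\,BC_e/(c_e\lambda)$.

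The construction has two integer parameters $J,q\ge1$. Set $\eta_j=8^{-j}$ and $m=8^q$. Let $p\ge0$ be the least integer with $J-pq\le2q$. Put $J_i=J-(p-i)q$ for $0\le i\le p$, and $J_{-1}=0$. The levels $j$ with $J_{i-1}<j\le J_i$ form *block $i$*. Define weights

$$\kappa_0=1,\qquad \kappa_i=m^2\eta_{J_i}\kappa_{i-1}\quad(1\le i\le p).$$

The choice of $p$ gives $m^2\eta_{J_0}\ge1$ and $\kappa_i\le\kappa_{i-1}/8$.

Let $\mathbb T_j=\mathbb T\cap(\eta_j\mathbb Z)^2$. A *chain* is a sequence $\mathbf s=(s_0,\dots,s_J)$ with

$$s_0=(0,0),\qquad s_j=(l_j,u_j)\in\mathbb T_j,\qquad \|s_j-s_{j-1}\|\le9B\eta_j .$$

Its loss is

$$\mathcal L(\mathbf s,a,r)=(\alpha-r)\sum_{i=0}^p\kappa_i\,\mathbb 1\{l_{J_i}<a\le u_{J_i}\},$$

and $|\mathcal L|\le2$. When $p=0$, this is the usual PDI loss without propensity weights, up to a term that does not depend on the interval.

### 3.3 Convexification Via Folded Features

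For a level $j$ in block $i$, define the period

$$\rho_j=Mm\,2^{-(J_i-j)}\eta_j .$$

Since $J_i-j\le2q$, the ratio $\rho_j/\eta_j$ is an integer and is at least $M$. For each endpoint $v\in\{l,u\}$ and each level $j\ge1$, the *label* of a chain is the pair $(v_j\bmod\rho_j,\ v_j-v_{j-1})$. The feature vector $\Phi(\mathbf s)$ lists

$$\mathbb 1\{\text{the label at }(v,j)\text{ equals }c\}\times(1,\ v_j,\ v_j^2)$$

for all $v$, $j$ and possible labels $c$. Its dimension is at most

$$6(18B+1)\sum_{j=1}^J\rho_j/\eta_j\le12(18B+1)Mm(p+1). \tag{2}$$

Let $\Theta$ be the convex hull of the feature vectors. A probability distribution $\pi$ on chains *represents* $\theta$ if $\sum_{\mathbf s}\pi_{\mathbf s}\Phi(\mathbf s)=\theta$. Define

$$\mathcal L_{\rm cvx}(\theta,a,r)=\min_{\pi\text{ represents }\theta}\sum_{\mathbf s}\pi_{\mathbf s}\mathcal L(\mathbf s,a,r),\qquad \phi=\frac{\mathcal L_{\rm cvx}+2}4,\qquad \psi(\theta)=\sum_{\mathbf s}\pi_{\mathbf s}s_J. \tag{3}$$

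The loss $\phi$ is convex and piecewise linear in $\theta$, with values in $[0,1]$. Since $s_J$ is a linear function of $\Phi(\mathbf s)$, the link does not depend on which representing $\pi$ is used. It is linear and takes values in $\mathbb T$, so the endpoints never cross. Embedding discrete decisions and convexifying is a standard device (see Finocchiaro, Frongillo and Waggoner, 2019). What is specific here is the folding and the choice of weights.

**Remark 1.** Chains are paths in a layered graph with $O(\eta_J^{-2})$ edges, and both $\Phi$ and $\mathcal L$ are sums over edges. Hence (3) is a linear program over unit flows in that graph. Kernel empirical risk minimization with the loss $\phi$, a squared norm penalty and the constraints $f(X_i)\in\Theta$ is a single convex quadratic program.

## 4 Theoretical Properties

We first record that the excess risk behaves like the squared error of the endpoints. Thus $\varepsilon$ in (1) is an accuracy on the dose scale.

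**Lemma 1.** *For all $(\mu,e)\in\mathcal P$ and $s\in\mathbb T$, we have $\lambda\|s-s_\mu\|^2\le\mathcal E_\mu(s)\le\overline L\|s-s_\mu\|^2$.*

The trade-off is described by

$$\Pi(\varepsilon,x)=\prod_{j=2}^\infty\max\Big\{1,\frac1{\varepsilon x^j}\Big\},\qquad x\ge2 .$$

**Theorem 1.** *For every $\varepsilon\in(0,1/2]$ and $x\ge2$, there are $J$ and $q$ for which the surrogate (3) has at most*

$$Cx\Big\{1+\frac{\log(1/\varepsilon)}{\log x}\Big\}$$

*outputs and satisfies (1) with $K=C\,\Pi(\varepsilon,x)$. Moreover, writing $\mathcal R_\phi(f)=\mathrm E\,\phi(f(X),A,R)$, every measurable $f:\mathcal X\to\Theta$ satisfies*

$$\mathcal R(\psi\circ f)-\mathcal R(f_L^*,f_U^*)\le\varepsilon^2+K\{\mathcal R_\phi(f)-\inf\mathcal R_\phi\}.$$

The next result shows that the product $\Pi$ is forced by convexity.

**Theorem 2.** *For all $k\ge1$ and $\varepsilon\le\varepsilon_0$, we have $K_k(\varepsilon)\ge c\,\Pi(\varepsilon,Ck)$.*

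**Corollary 1.** *Let $\varepsilon\to0$.*

*(i) For fixed $\gamma>0$, $K_k(\varepsilon)\asymp\Pi(\varepsilon,k)$ uniformly over $k\ge\varepsilon^{-\gamma}$, with constants that may also depend on $\gamma$.*

*(ii) $K_k(\varepsilon)$ stays bounded if and only if $k\gtrsim\varepsilon^{-1/2}$.*

*(iii) If $\log\log(1/\varepsilon)=o(\log k)$ and $\log k=o(\log(1/\varepsilon))$, then $\log K_k(\varepsilon)\sim\log^2(1/\varepsilon)/(2\log k)$.*

For $k\asymp\varepsilon^{-\gamma}$, the exponent of $1/\varepsilon$ in $K_k(\varepsilon)$ is $\sum_{j\ge2}(1-j\gamma)_+$. It changes slope at each of $\gamma=1/2,1/3,1/4,\dots$, as Table 1 illustrates.

| Outputs $k$ | $\varepsilon^{-1/2}$ or more | $\varepsilon^{-1/3}$ | $\varepsilon^{-1/4}$ | $\varepsilon^{-1/n}$ |
|---|---|---|---|---|
| Order of $K_k(\varepsilon)$ | $1$ | $\varepsilon^{-1/3}$ | $\varepsilon^{-3/4}$ | $\varepsilon^{-(n-1)(n-2)/(2n)}$ |

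*Table 1: The optimal transfer constant.*

With $k$ outputs and a bounded transfer constant, the best approximation term in (1) is therefore of order $k^{-4}$, compared with $k^{-2}$ for binning. Theorem 2 also shows that a transfer constant polynomial in $1/\varepsilon$ requires polynomially many outputs.

Theorem 2 does not exclude a consistent loss of fixed dimension with a very poor transfer bound. The last theorem does, and it needs no bound on the loss.

**Theorem 3.** *For every convex surrogate with $k$ outputs, there are $(\mu,1),(\tilde\mu,1)\in\mathcal P$ such that*

$$|l_\mu-l_{\tilde\mu}|\ge10^{-6(k+1)}\qquad\text{and}\qquad \mathcal D_{\tilde\mu,1}\le2\,\mathcal D_{\mu,1}\ \text{ on }\Theta .$$

*Consequently, the least number of outputs of an $\varepsilon$-consistent convex surrogate is of order $\log(1/\varepsilon)$ as $\varepsilon\to0$, and no convex surrogate is $0$-consistent.*

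Both lower bounds use a uniformly randomized dose and strictly unimodal curves with a common upper endpoint. They therefore hold even if the loss may depend on the covariates, the true propensity score, the true upper endpoint, and any fixed working model for $\mu^*$.

## 5 Concluding Remarks

The nonconvexity in direct PDI learning cannot be removed by a better choice of loss for the two endpoints. It can be removed, to accuracy $\varepsilon$, by learning more functions. Order $\log(1/\varepsilon)$ functions are needed for any guarantee, and order $\varepsilon^{-1/2}$ for a guarantee that loses only a constant factor.

These results have limits. The transfer constant is a population quantity and is not a lower bound on sample size. The lower bounds concern one fixed loss, so they do not cover a sequence of convex problems or a loss built from a consistent pilot estimate of $\mu^*$. When $k$ is polylogarithmic in $1/\varepsilon$, Theorems 1 and 2 do not determine the leading term of $\log K_k(\varepsilon)$. Finally, our constants are large and we report no numerical study. A practical method would also need function spaces that approximate the $k$ optimal outputs well.

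## Appendix

## A Details of the Main Paper

### A.1 Why a Single Flat Is Not Enough

A $k$-flat is the set of distributions in the model that satisfy $k$ moment equations. The criterion of Finocchiaro, Frongillo and Waggoner (2021) excludes dimension $k$ when some distribution lies in no $k$-flat on which a single decision is acceptable.

Fix $(\mu,e)\in\mathcal P$ and $0<\delta\le\mathfrak b$. Consider the four windows $W$ of length $\delta$ on either side of $l_\mu$ and $u_\mu$. The moments $\mathrm E\{(R-\alpha)\mathbb 1(A\in W)\}$ have signs $-,+,+,-$. By connectedness of the PDI, every member of $\mathcal P$ with the same four moments has endpoints within $\delta$ of $s_\mu$. So the criterion does not exclude $k=4$ at any positive accuracy.

### A.2 Necessity of the Shape Assumptions

We use Lemma 2 and the trapezoids of Section B.3. Cut $[0,1]$ into $k+1$ intervals of radius $h=1/(2k+2)$, and apply Lemma 2(iv) to their trapezoids at the constant curve $\alpha$. This gives a combination $\zeta$ with $\|\zeta\|_{\alpha,\Delta}\le h\le1/4$ for all $\Delta>0$. By Lemma 2(iii), the Lipschitz curves $\alpha\pm\sigma\zeta$ have a common minimizing sequence for the surrogate risk.

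The target risks of any interval under these two curves sum to zero, while their minimal risks sum to at most $-3\sigma h^2/4$. Hence $\varepsilon$-consistency over all $\overline L$-Lipschitz curves forces $\varepsilon^2\ge3\sigma h^2/8$, that is, $k\gtrsim1/\varepsilon$.

## B Proof

### B.1 Proof of Lemma 1

Let $x=\|s-s_\mu\|$. The symmetric difference is covered by the two segments joining corresponding endpoints. By Lipschitz continuity, each contributes at most $\overline Lx^2/2$.

For the lower bound, we may assume by reflection that $x=|l-l_\mu|$. Put $x'=\min(x,\mathfrak b)\ge\mathfrak bx$. If $l<l_\mu\le u$, the symmetric difference contains $(l_\mu-x',l_\mu)$. Otherwise it contains $(l_\mu,l_\mu+x')$. In both cases Assumption 4 gives $\mathcal E_\mu(s)\ge\underline Lx'^2/2\ge\lambda x^2$. ∎

### B.2 Proof of Theorem 1

Fix $(\mu,e)\in\mathcal P$, and let $\mathrm E$ denote expectation over $(A,R)$ under this pair. We construct a minorant of $\mathcal L$ that is linear in the features and retains half of the excess risk of every chain.

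#### B.2.1 The optimal chain

Let $\mathcal E^e(s)$ be defined as $\mathcal E_\mu(s)$, with $e(a)\,da$ in place of $da$. Put $\lambda_1=c_e\lambda$. Lemma 1 gives

$$\lambda_1\|s-s_\mu\|^2\le\mathcal E^e(s)\le\lambda_1B^2\|s-s_\mu\|^2 .$$

Let $t_0=(0,0)$, and let $t_j$ minimize $\mathcal E^e$ over $\mathbb T_j$ for $j\ge1$. Comparison with $s_\mu$ rounded down shows that $\mathcal E^e(t_j)\le\lambda_1B^2\eta_j^2$. Hence $\|t_j-s_\mu\|\le B\eta_j$ for all $j\ge0$, and $\mathbf t=(t_j)$ is a chain.

Put $G_i(\mathbf s)=\mathcal E^e(s_{J_i})-\mathcal E^e(t_{J_i})\ge0$. Then

$$\mathrm E\mathcal L(\mathbf s)-\mathrm E\mathcal L(\mathbf t)=\sum_{i=0}^p\kappa_iG_i(\mathbf s),\qquad G_i(\mathbf s)\ge\lambda_1\big(\|s_{J_i}-s_\mu\|^2-B^2\eta_{J_i}^2\big). \tag{4}$$

#### B.2.2 A linear minorant

For $a\in\mathbb R$, put $W_j^v(a)=\mathbb 1(a\le v_j)-\mathbb 1(a\le v_{j-1})$. Telescoping gives

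$$\mathcal L(\mathbf s,a,r)=(\alpha-r)\sum_{j=1}^Jw_j\{W_j^u(a)-W_j^l(a)\},\qquad w_j=\sum_{i:J_i\ge j}\kappa_i .$$

For $j$ in block $i$ we have $w_j\le2\kappa_i$.

Let $n_j^v$ be the integer for which $\bar v_j=v_j-n_j^v\rho_j$ lies in $[v_\mu-\rho_j/2,\ v_\mu+\rho_j/2)$. Define

$$\overline W_j^v(a)=W_j^v(a+n_j^v\rho_j),\qquad H_j^v(a)=(n_j^v)^2\sum_{\nu\in\mathbb Z}\frac{|\overline W_j^v(a-\nu\rho_j)|}{\max(1,\nu^2)} .$$

These functions have three properties.

First, $|W_j^v-\overline W_j^v|\le H_j^v$. Both sides vanish if $n_j^v=0$. Otherwise, keep only the terms $\nu=0$ and $\nu=n_j^v$.

Second, $\int H_j^v\,da\le(1+\pi^2/3)\,9B\eta_j(n_j^v)^2\le40B\eta_j(n_j^v)^2$.

Third, for each $a$, both $\overline W_j^v(a)$ and $H_j^v(a)$ are linear functions of $\Phi(\mathbf s)$. Indeed, with $\mu$ fixed, the label at $(v,j)$ determines $\bar v_j$ and $\overline W_j^v$. Given the label, $(n_j^v)^2=(v_j-\bar v_j)^2/\rho_j^2$ is a quadratic polynomial in $v_j$.

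It follows that

$$P(\mathbf s,a,r)=\sum_{j=1}^Jw_j\big[(\alpha-r)\{\overline W_j^u(a)-\overline W_j^l(a)\}-H_j^u(a)-H_j^l(a)\big]$$

is linear in $\Phi(\mathbf s)$, that $P\le\mathcal L$, and that

$$\mathrm E\{\mathcal L(\mathbf s)-P(\mathbf s)\}\le80BC_e\sum_{j=1}^Jw_j\eta_j\{(n_j^l)^2+(n_j^u)^2\}. \tag{5}$$

#### B.2.3 Upper bound of (5)

Let $j$ lie in block $i$. Put $i'=\max(i-1,0)$ and $\eta=\max(\eta_j,\eta_{J_{i'}})$. We know that $\rho_j\ge M\eta_j$. If $i\ge1$, then also

$$\rho_j=Mm\,4^{J_i-j}\eta_{J_i}\ge M\eta_{J_{i-1}} .$$

Thus $\rho_j\ge16B\eta$ in all cases. Summing the increments of the chain gives $\|s_j-s_{J_{i'}}\|\le9B\eta/7\le2B\eta$.

Suppose $n_j^v\ne0$, and let $\xi=|v_j-v_\mu|$. Then $\xi\ge\rho_j/2\ge8B\eta$ and $|n_j^v|\le2\xi/\rho_j$. Hence $\|s_{J_{i'}}-s_\mu\|\ge3\xi/4$, and (4) gives

$$G_{i'}(\mathbf s)\ge\lambda_1\xi^2(9/16-1/64)\ge\lambda_1\xi^2/2 .$$

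Therefore $(n_j^v)^2\le8G_{i'}(\mathbf s)/(\lambda_1\rho_j^2)$. This bound is trivial when $n_j^v=0$.

The choice of periods and weights gives

$$\kappa_i\sum_{j\in\text{block }i}\frac{\eta_j}{\rho_j^2}\le\frac{2\kappa_i}{M^2m^2\eta_{J_i}}\le\frac{2\kappa_{i'}}{M^2}.$$

Each value of $i'$ arises from at most two blocks. Substituting into (5), we obtain

$$\mathrm E\{\mathcal L(\mathbf s)-P(\mathbf s)\}\le\frac{10240\,BC_e}{\lambda_1M^2}\sum_i\kappa_iG_i(\mathbf s)\le\frac12\sum_i\kappa_iG_i(\mathbf s).$$

Together with (4), this yields

$$\mathrm EP(\mathbf s)\ge\mathrm E\mathcal L(\mathbf t)+\tfrac12\kappa_pG_p(\mathbf s). \tag{6}$$

#### B.2.4 The transfer inequality

Let $\pi$ represent $\theta$. By linearity, $\sum_{\mathbf s}\pi_{\mathbf s}P(\mathbf s,a,r)$ is the same for every representing distribution, so it is at most $\mathcal L_{\rm cvx}(\theta,a,r)$. Also $\mathcal L_{\rm cvx}(\Phi(\mathbf t),a,r)\le\mathcal L(\mathbf t,a,r)$. By (6), the point $\Phi(\mathbf t)$ minimizes $S_{\mu,e}$, and

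$$4\mathcal D_{\mu,e}(\theta)\ge\frac{\kappa_p}2\sum_{\mathbf s}\pi_{\mathbf s}G_p(\mathbf s)\ge\frac{\kappa_p\lambda_1}2\big(\|\psi(\theta)-s_\mu\|^2-B^2\eta_J^2\big).$$

The last step uses (4) and Jensen's inequality. Lemma 1 now gives

$$\mathcal E_\mu(\psi(\theta))\le\overline LB^2\eta_J^2+\frac{8\overline L}{\lambda_1\kappa_p}\mathcal D_{\mu,e}(\theta),\qquad \frac1{\kappa_p}=\prod_{j=2}^{p+1}\frac1{\eta_Jm^j}=\Pi(\eta_J,m).$$

Take the least $J\ge1$ with $\overline LB^2\eta_J^2\le\varepsilon^2$. Then $\eta_J\ge c_0\varepsilon$ for a constant $c_0\le1$. Take the least $q\ge1$ with $m\ge x/c_0$. Then $\Pi(\eta_J,m)\le\Pi(\varepsilon,x)$. The bound on the number of outputs follows from (2), $m\le8x/c_0$ and $p\le J/q$.

Finally, the conditional surrogate risk is always minimized at one of the finitely many feature vectors. A minimizer can therefore be chosen measurably in the covariates, and integrating (1) over $X$ gives the last claim. ∎

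### B.3 A Lemma for the Lower Bounds

From now on $e\equiv1$, and we drop it from the notation. Fix any convex surrogate with $k$ outputs. All curves considered satisfy $|\mu-\alpha|\le\sigma/4$, so that $\min(\mu,1-\mu)\ge3\sigma/4$. For bounded measurable $z$ and $\Delta>0$, define

$$g_z(\theta)=\sigma\int_0^1z(a)\{\phi(\theta,a,1)-\phi(\theta,a,0)\}\,da,\qquad \|z\|_{\mu,\Delta}=\min_{c\in\mathbb R}\sup_{\theta\in\Theta}\frac{|g_z(\theta)-c|}{\mathcal D_\mu(\theta)+\Delta}.$$

Then $S_{\mu+\sigma z}=S_\mu+g_z$. The seminorm $\|z\|_{\mu,\Delta}$ measures how much the perturbation $z$ matters when the surrogate risk is resolved to tolerance $\Delta$.

**Lemma 2.**

*(i) If $\Delta'\le\Delta$, then $\|z\|_{\mu,\Delta}\le\|z\|_{\mu,\Delta'}\le(\Delta/\Delta')\|z\|_{\mu,\Delta}$.*

*(ii) If $\Delta\ge\inf S_\mu$, then $\|z\|_{\mu,\Delta}\le2\|z\|_\infty$.*

*(iii) If $\|z\|_{\mu,\Delta}\le\delta\le1/4$ and $\tilde\mu=\mu+\sigma z$, then $|\mathcal D_{\tilde\mu}-\mathcal D_\mu|\le2\delta(\mathcal D_\mu+\Delta)$. Hence*

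$$(1-2\delta)\|\cdot\|_{\tilde\mu,\Delta}\le\|\cdot\|_{\mu,\Delta}\le(1+2\delta)\|\cdot\|_{\tilde\mu,\Delta}.$$

*(iv) If $z_1,\dots,z_{k+1}$ are nonzero on disjoint sets, there are $c_i\in[-1,1]$, one of them equal to $1$, such that $\|\sum_ic_iz_i\|_{\mu,\Delta}\le2\max_i\|z_i\|_\infty$ for every $\Delta>0$.*

*Proof.* Part (i) follows by comparing denominators. Part (ii) follows from $|g_z|\le2\|z\|_\infty S_\mu$. Together they show that the seminorms are finite.

For (iii), choose $c$ with $|g_z-c|\le\delta(\mathcal D_\mu+\Delta)$, and put $V=\mathcal D_\mu+g_z-c$. Then $|\inf V|\le\delta\Delta$ and $\mathcal D_{\tilde\mu}=V-\inf V$, which proves the claim.

For (iv), we use the sandwich form of Fenchel duality (Rockafellar, 1970, Theorem 31.1): if $G\le F$ are finite on a nonempty convex subset of $\mathbb R^k$, with $G$ concave and $F$ convex, then some affine function lies between them.

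Let $F_i$ be the part of the integral defining $S_\mu$ taken over $\{z_i\ne0\}$. Each $F_i$ is convex, and so is $\mathcal D_\mu-\sum_iF_i$. Choose an affine function between $F_1-\mathcal D_\mu$ and $F_1$, and subtract it from $F_1$. The result $\widetilde F_1$ satisfies $0\le\widetilde F_1\le\mathcal D_\mu$. Repeat with $F_2$ and $\mathcal D_\mu-\widetilde F_1$, and so on. This gives functions $\widetilde F_i\ge0$, each differing from $F_i$ by an affine function, with $\sum_i\widetilde F_i\le\mathcal D_\mu$.

Let $\omega=2\max_i\|z_i\|_\infty$. Since $\omega\min(\mu,1-\mu)\ge\sigma|z_i|$, both functions $\omega\widetilde F_i\pm g_{z_i}$ are convex. Another sandwich gives an affine function $p_i$ with $|g_{z_i}-p_i|\le\omega\widetilde F_i$.

The $k+1$ gradients of the $p_i$ are linearly dependent. Scale a dependence $(c_i)$ so that a coefficient of largest absolute value equals $1$. Then $\sum_ic_ip_i$ is constant, and $\sum_ic_ig_{z_i}$ differs from it by at most $\omega\mathcal D_\mu$. ∎

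We apply the lemma to the curves

$$\mu_y(a)=\alpha+\sigma\{1/4-|a-1/2|+y(a)\}.$$

Call $y$ *admissible* if it vanishes outside $[1/8,3/8]$ and has Lipschitz constant $\mathrm{Lip}(y)\le1/2$. In that case $\mu_y$ has slope in $[\sigma/2,3\sigma/2]$ on $[0,1/2]$. Its lower endpoint lies in $[3/16,5/16]$ and its upper endpoint is $3/4$. Thus $(\mu_y,1)\in\mathcal P$ and $|\mu_y-\alpha|\le\sigma/4$. We write $y$ for $\mu_y$ in subscripts.

For an interval $I=[x-h,x+h]$ of radius $h$, define its *core* as $[x-h/8,x+h/8]$ and its *trapezoid* as

$$b_I(a)=\min\{h/2,\ (h-|a-x|)_+\}.$$

The trapezoid is 1-Lipschitz, equals $h/2$ on the core, and has integral $3h^2/4$. Say that $y$ is *centered* on $I$ if $y\equiv1/4-x$ there. The lower endpoint of $\mu_y$ is then $x$.

We will use the following observation. Suppose that $y$ is centered on $I$ and that $\zeta=b_I$ on $I$. For any subinterval $I'$ of the core, there is a $t$ with $|t|\le1/4$ such that $y+t\zeta$ is centered on $I'$. The choice $t=1/4$ moves the lower endpoint by $h/8$.

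### B.4 Proof of Theorem 2

Suppose $0\le\phi\le1$ and (1) holds. Put $m=8(k+1)$ and $h=32\varepsilon/\sqrt\lambda$. Choose $\varepsilon_0$ so that $h\le1/8$. Let $p$ be the number of integers $j\ge2$ with $2hm^j<1$, and set

$$h_j=hm^{p-j},\qquad \Delta_0=h_0^2,\qquad \Delta_j=2h_j\Delta_{j-1}.$$

Then $h_0\le1/8$, and

$$\Delta_p=h^2\prod_{j=2}^{p+1}(2hm^j)=\frac{h^2}{\Pi(2h,m)}. \tag{7}$$

For $j=0,\dots,p$, we construct an interval $I_j$ of radius $h_j$ and functions $y_j,\zeta_j$ such that:

- $y_j$ is admissible and centered on $I_j$;
- $\zeta_j$ is 1-Lipschitz, equals $b_{I_j}$ on $I_j$, and is supported in a subinterval of $[1/8,3/8]$ on which $y_j$ is constant;
- $\|\zeta_j\|_{y_j,\Delta_j}\le1$.

The first two properties make $y_j+t\zeta_j$ admissible whenever $|t|\le1/4$.

Start with $I_0$ centered at $1/4$, $y_0=0$ and $\zeta_0=b_{I_0}$. Since $0\le\phi\le1$, we have $|g_{\zeta_0}|\le h_0^2$, which gives the third property.

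Given step $j$, cut the core of $I_j$ into $k+1$ intervals of radius $h_{j+1}$. Apply Lemma 2(iv) at $y_j$ to their trapezoids. Let $\zeta_{j+1}$ be the resulting combination, and let $I_{j+1}$ be an interval whose coefficient is $1$. Then $\|\zeta_{j+1}\|_{y_j,\Delta_j}\le h_{j+1}$.

Choose $|t|\le1/4$ so that $y_{j+1}=y_j+t\zeta_j$ is centered on $I_{j+1}$. This function is constant on the core of $I_j$, which supports $\zeta_{j+1}$. Lemma 2(iii) gives $\|\zeta_{j+1}\|_{y_{j+1},\Delta_j}\le2h_{j+1}$. Lemma 2(i) then gives $\|\zeta_{j+1}\|_{y_{j+1},\Delta_{j+1}}\le1$, completing the induction.

Now put $y=y_p$ and $\tilde y=y_p+\zeta_p/4$. Their lower endpoints differ by $h/8$. By Lemma 1, every interval has excess risk at least $\lambda(h/16)^2=4\varepsilon^2$ under one of the two curves. By Lemma 2(iii),

$$\mathcal D_{\tilde y}\le\tfrac32\mathcal D_y+\tfrac12\Delta_p .$$

Applying (1) to both curves and letting $\mathcal D_y(\theta)\to0$ gives $4\varepsilon^2\le\varepsilon^2+K\Delta_p/2$. By (7),

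$$K\ge\frac{6\lambda}{1024}\,\Pi(2h,m)\ge\frac{6\lambda}{1024}\,\Pi\big(\varepsilon,\,64m/\sqrt\lambda\big).$$

Since $m\le16k$, the theorem follows. ∎

### B.5 Proof of Corollary 1

Unused outputs can be set to zero, so $K_k(\varepsilon)$ is nonincreasing in $k$.

For (i), apply Theorem 1 with $x=c_\gamma k$. For small $\varepsilon$ we have $x\ge\varepsilon^{-\gamma/2}$. The surrogate then has at most $Cx(1+2/\gamma)\le k$ outputs, provided that $c_\gamma$ is small enough. In $\Pi(\varepsilon,c_\gamma k)$, $\Pi(\varepsilon,k)$ and $\Pi(\varepsilon,Ck)$, only factors with $j<2/\gamma$ can differ from one. The three products are therefore comparable, and Theorem 2 gives the matching lower bound.

For (ii), sufficiency follows from (i). Necessity follows from the factor $j=2$ in Theorem 2.

For (iii), write $\Lambda=\log(1/\varepsilon)$. Comparison with an integral gives

$$\log\Pi(\varepsilon,x)=\sum_{j\ge2}(\Lambda-j\log x)_+=\frac{\Lambda^2}{2\log x}+O(\Lambda).$$

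Use $x=ck/\Lambda$ in Theorem 1 and $x=Ck$ in Theorem 2. In both cases $\log x\sim\log k$. ∎

### B.6 Proof of Theorem 3

We use an adversary that confines the endpoint to nested intervals, in the spirit of the proof that bisection is optimal for root finding (Sikorski, 1982). Each time the interval shrinks by a constant factor, the adversary records a new direction to which the surrogate is sensitive. Lemma 2(iv) allows at most $k$ such directions.

Put

$$\tau_i=200^{-i},\qquad h_0=\tau_{k+1}/400,\qquad I_0=[1/4-h_0,\ 1/4+h_0].$$

Let $Z(I)$ be the space of Lipschitz functions vanishing outside $I$, normed by $\mathrm{Lip}$.

The state consists of an admissible $y$, a tolerance $\Delta$, a counter $n$, intervals $I_0\supset\dots\supset I_n$, functions $z_1,\dots,z_n$, and linear functionals $\ell_1,\dots,\ell_n$ on $Z(I_0)$. For the current state, define

$$\overline N(z)=\min_{c\in\mathbb R^n}\Big\|z+\sum_{i\le n}c_iz_i\Big\|_{y,\Delta},\qquad Q=\sup\{\overline N(z):z\in Z(I_n),\ \mathrm{Lip}(z)\le1\}.$$

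By Lemma 2(i) and (ii), $Q$ is finite, continuous and nonincreasing in $\Delta$.

#### B.6.1 The shrinking operation

Suppose $Q>\tau_{n+1}/2$, and write $I_n=[x-h,x+h]$. Choose $z\in Z(I_n)$ with $\mathrm{Lip}(z)\le1$ and $\overline N(z)\ge0.9Q$. Let $\chi$ rise linearly from $0$ to $1$ on $[x-h/16,x+h/16]$ and be constant on either side. Since $\|z\|_\infty\le h$, both $\chi z$ and $(1-\chi)z$ are 9-Lipschitz.

One of these two functions, divided by $9$, is a 1-Lipschitz function $z_{n+1}\in Z(I_n)$ with $\overline N(z_{n+1})\ge Q/20$. It vanishes on a subinterval of the core of length $h/16$.

By the Hahn–Banach theorem, there is a linear functional $\ell_{n+1}$ with

$$\ell_{n+1}(z_{n+1})=1,\qquad |\ell_{n+1}|\le\frac{20}Q\,\overline N\le\frac{40}{\tau_{n+1}}\|\cdot\|_{y,\Delta}. \tag{8}$$

It vanishes on $z_1,\dots,z_n$, because $\overline N$ does. Its norm on $Z(I_n)$ is at most $20$.

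Cut the subinterval on which $z_{n+1}$ vanishes into $80$ equal pieces $I$. A sum of 1-Lipschitz functions supported on different pieces is 1-Lipschitz, so the norms of $\ell_{n+1}$ on the spaces $Z(I)$ add up to at most $20$. Let $I_{n+1}$ be a piece on which this norm is at most $1/4$. Its radius is $h/2560$. Finally, increase $n$ by one.

By construction, $z_i$ is nonzero only on $I_{i-1}\setminus I_i$, and

$$\ell_i(z_i)=1,\qquad \ell_i(z_j)=0\ \ (j<i),\qquad |\ell_i(z)|\le\tfrac14\mathrm{Lip}(z)\ \ (z\in Z(I_i)). \tag{9}$$

#### B.6.2 The adversary

Start with $n=0$, $y=0$ and $\Delta=1+\inf S_y$. Lemma 2(ii) gives $Q\le2h_0\le\tau_1$. Each stage begins with $y$ centered on $I_n$ and $Q\le\tau_{n+1}$, and proceeds as follows.

1. If $Q\le\tau_{n+1}$ at every smaller positive tolerance, stop. Otherwise decrease $\Delta$ until $Q=\tau_{n+1}$. Put $\nu=n$, and choose $\zeta_\nu\in b_{I_\nu}+\mathrm{span}(z_1,\dots,z_\nu)$ with $\|\zeta_\nu\|_{y,\Delta}\le\tau_{\nu+1}$.
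2. Repeat the shrinking operation while $Q>\tau_{n+1}/2$. It is performed at least once.
3. Replace $y$ by $y+t_\nu\zeta_\nu$, where $|t_\nu|\le1/4$ is chosen to center the result on $I_n$.

Step 3 is possible because $\zeta_\nu=b_{I_\nu}$ on $I_\nu$ and $I_n$ lies in the core of $I_\nu$. Section B.6.3 shows that the new $y$ is admissible, using only bounds established before the move.

By Lemma 2(iii), Step 3 at most doubles the seminorm. The next stage therefore begins with $Q\le\tau_{n+1}$, as required. Step 3 also divides the seminorm by at most $1+\tau_{\nu+1}/2$, and the product of these factors over all stages is less than $2$. Decreasing $\Delta$ can only increase the seminorm. Hence (8) implies that, at all times after $\ell_i$ is created,

$$|\ell_i|\le(80/\tau_i)\,\|\cdot\|_{y,\Delta}. \tag{10}$$

#### B.6.3 Admissibility

After a move, $y=\sum_\nu t_\nu\zeta_\nu$, where we set $t_\nu=0$ for indices at which no move was made. Expand this as

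$$y=\sum_{\nu\ge0}t_\nu b_{I_\nu}+\sum_{i\ge1}c_iz_i,$$

and put

$$y^{(i)}=\sum_{\nu\ge i}(t_\nu b_{I_\nu}+c_{\nu+1}z_{\nu+1})\in Z(I_i).$$

Functions and intervals not yet constructed are read as zero and empty. The derivative of the $\nu$th summand vanishes almost everywhere outside $I_\nu\setminus I_{\nu+1}$. Therefore

$$\mathrm{Lip}(y^{(i)})\le\tfrac14+\max_{j>i}|c_j|. \tag{11}$$

For $j\ge i$, the function $z_j$ occurs only in those $\zeta_\nu$ with $\nu\ge i$. So $\sum_{\nu\ge i}t_\nu\zeta_\nu$ equals $c_iz_i+y^{(i)}$ plus a combination of $z_1,\dots,z_{i-1}$. Apply $\ell_i$ to this identity. Using (9), and using (10) at the time each $\zeta_\nu$ was chosen, we obtain

$$|c_i|\le\frac14\mathrm{Lip}(y^{(i)})+\frac{20}{\tau_i}\sum_{\nu\ge i}\tau_{\nu+1}\le\frac14\mathrm{Lip}(y^{(i)})+\frac18 .$$

Downward induction on $i$, with (11), gives $|c_i|\le1/4$ for all $i$. Hence $\mathrm{Lip}(y)=\mathrm{Lip}(y^{(0)})\le1/2$, and $y$ is admissible.

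#### B.6.4 Termination

Let $z=\sum_{i\le n}c_iz_i$ be any combination, and choose $i$ with $|c_i|$ maximal. By (9), $|\ell_i(z)|\ge\frac34|c_i|$. By (10),

$$\Big\|\sum_{i\le n}c_iz_i\Big\|_{y,\Delta}\ge\frac{3\tau_n}{320}\max_i|c_i|. \tag{12}$$

Suppose the counter reached $k+1$. Lemma 2(iv) would give a combination with $\max_i|c_i|=1$ and seminorm at most $2h_0=\tau_{k+1}/200$. This contradicts (12). Thus $n\le k$ throughout. Since every completed stage increases $n$, the adversary stops in Step 1.

At that point, for each $\Delta'\in(0,\Delta]$, consider the set

$$\Big\{c\in\mathbb R^n:\ \Big\|b_{I_n}+\sum_ic_iz_i\Big\|_{y,\Delta'}\le\tau_{n+1}\Big\}.$$

It is nonempty and closed, and it is bounded by (12). These sets decrease as $\Delta'\downarrow0$, so they have a common point. This gives $\zeta_n\in b_{I_n}+\mathrm{span}(z_1,\dots,z_n)$ with $\|\zeta_n\|_{y,\Delta'}\le\tau_{n+1}$ for all $\Delta'\le\Delta$.

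Put $\tilde y=y+\zeta_n/4$. It is admissible by the argument of Section B.6.3. Letting $\Delta'\downarrow0$ in Lemma 2(iii) gives $\mathcal D_{\tilde y}\le2\mathcal D_y$. The two lower endpoints differ by one eighth of the radius of $I_n$, which is at least

$$\frac{h_0}{8\cdot2560^{k}}=\frac{512000^{-k}}{640000}\ge10^{-6(k+1)}.$$

This proves the first claim.

A minimizing sequence for $S_y$ is also one for $S_{\tilde y}$. By Lemma 1, $\varepsilon$-consistency therefore requires $\varepsilon^2\ge\lambda\,10^{-12(k+1)}/4$. This is impossible for $\varepsilon=0$, and it forces $k\ge c\log(1/\varepsilon)$ for small $\varepsilon>0$. Conversely, Theorem 1 with $x=2$ gives an $\varepsilon$-consistent convex surrogate with $O(\log(1/\varepsilon))$ outputs. ∎

## References

Agarwal, A. and Agarwal, S. (2015). On consistent surrogate risk minimization and property elicitation. *Conference on Learning Theory*.

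Chen, G., Li, X. and Yu, M. (2022). Policy learning for optimal individualized dose intervals. *International Conference on Artificial Intelligence and Statistics*. arXiv:2202.12234.

Feng, H., Ning, Y. and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. *Annals of Statistics*, 50. arXiv:1905.10888.

Finocchiaro, J., Frongillo, R. and Waggoner, B. (2019). An embedding framework for consistent polyhedral surrogates. *Advances in Neural Information Processing Systems*.

Finocchiaro, J., Frongillo, R. and Waggoner, B. (2021). Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.

Frongillo, R. and Waggoner, B. (2021). Surrogate regret bounds for polyhedral losses. *Advances in Neural Information Processing Systems*.

Laha, N., Sonabend-W, A., Mukherjee, R. and Cai, T. (2024). Finding the optimal dynamic treatment regime using smooth Fisher consistent surrogate loss. arXiv:2111.02826.

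Nueve, E., Waggoner, B., Kimpara, D. and Finocchiaro, J. (2024). Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818.

Osokin, A., Bach, F. and Lacoste-Julien, S. (2017). On structured prediction theory with calibrated convex surrogate losses. *Advances in Neural Information Processing Systems*.

Park, C., Chen, G. and Yu, M. (2023). Personalized two-sided dose interval. arXiv:2302.12479.

Ramaswamy, H. G. and Agarwal, S. (2016). Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17. arXiv:1408.2764.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Sikorski, K. (1982). Bisection is optimal. *Numerische Mathematik*, 40, 111–117.

Zhang, M. (2026). Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549.
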